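\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\DBS}{D_{\mathrm{BS}}}
\newcommand{\pv}[1]{\mathbf{#1}}

\title{From Umegaki to Belavkin--Staszewski:\\ the cost of accuracy in reverse tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse test prepares two quantum states from two classical distributions. The least classical relative entropy that this requires per copy is the Belavkin--Staszewski relative entropy if the preparation is exact, and the Umegaki relative entropy if the error only has to vanish. Here we determine the cost between these regimes. We consider full-rank states in finite dimension, and ask that $n$ copies of the first be prepared with infidelity $e^{-nr}$ and $n$ copies of the second exactly. For every $r>0$, the cost is given by a single-copy variational formula, in which one optimizes over analytic discs of matrices. For noncommuting states the cost leaves the Umegaki value like $\sqrt r$, and it reaches the Belavkin--Staszewski value at a finite exponent. The geodesic divergences of retrodictive tests supply explicit upper bounds. When distinguishability is measured by a R\'enyi divergence of order at least two, we obtain the cost in closed form in terms of $\alpha$-$z$ divergences, and a single sequence of tests is optimal for all these orders. As an application, we find the exact trade-off between accuracy and expected sample size when such a quantum pair is prepared sequentially from a memoryless classical source. We also solve the fixed-length problem for sources with a sufficiently light lower tail.
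\end{abstract}

\section{Introduction}\label{sec:intro}

How much classical distinguishability is needed to prepare two quantum states $\rho$ and $\sigma$ with one device? Matsumoto gave two answers \cite{matsumoto2010,matsumoto2018}. If $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ must be produced exactly, the least relative entropy between the two input distributions is $n\DBS(\rho\Vert\sigma)$, where $\DBS$ is the Belavkin--Staszewski relative entropy. If $\rho^{\otimes n}$ may be produced with a vanishing error, the cost per copy drops to the Umegaki relative entropy $D(\rho\Vert\sigma)$. The two answers agree only for commuting states.

Buscemi recently derived both quantities from one variational principle \cite{buscemi2026}. His \textit{retrodictive tests} couple two exact reverse tests through a reference state, and the references $\sigma^t/\Tr\sigma^t$ lead from $D$ to $\DBS$ along the geodesic divergences of Capel and Costa Rico \cite{capel2026}. The question behind that work is which operational choices separate the quantum versions of a classical divergence. Matsumoto's two theorems point to a choice that is already present in the original preparation task, namely its accuracy. They do not say how accurate a preparation can be at the Umegaki cost, when an approximate preparation becomes as expensive as an exact one, or what is paid in between.

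We answer these questions for full-rank states on $\mathbb C^d$. Let $C(r)$ be the least relative entropy per copy of a reverse test that prepares $\sigma^{\otimes n}$ exactly and $\rho^{\otimes n}$ with infidelity $e^{-nr}$. Our main result is that $C(r)$ is the infimum of the numbers $\ell$ with the following property: there is a polynomial $X(\zeta)$ with $d\times d$ matrix coefficients and $X(0)=I$ such that, at each point of the unit circle,
\begin{align}
\|\sigma^{-1/2}\rho^{1/2}X\|_\infty^2<e^{\ell}
\qquad\text{or}\qquad
\Tr[\rho XX^\dagger]<e^{-r}
\qquad\text{or}\qquad
\Tr[\rho X^\dagger X]<1.
\label{eq:intro}
\end{align}
Only one copy of the states appears, although the degree of the polynomial is not bounded. The three alternatives correspond to the typical part of the preparation, to its error, and to rare labels that are prepared exactly at a high price.

The formula shows that $C$ is concave, and that it equals $\DBS$ as soon as $e^r$ reaches the condition number of $\rho$. Explicit discs bound it from above by the geodesic divergences. At the other end, we prove that $C(r)-D$ is of order $\sqrt r$ whenever the states do not commute. Thus no positive error exponent is then available at the Umegaki cost, whereas classically exactness is free.

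If the classical inputs are compared by a R\'enyi divergence of order at least two, the optimization can be carried out. The cost is then a Legendre transform of the $\alpha$-$z$ divergences of Audenaert and Datta \cite{audenaert2015}, and every parameter pair with $\alpha>1$ and $\max\{1,\alpha-1\}\leq z<\alpha$ occurs. At order two, these are the Petz divergences, which retrodictive tests obtain from the flat reference.

The closest earlier results concern the boundary of this problem. Rubboli determined the regularized cost of exact preparation for orders above two \cite{rubboli2026}. Li, Yao, and Hayashi found the exponent for smoothing the max-relative entropy \cite{li2023}, which is the case of infinite order. Regula, Lami, Berta, and Tomamichel showed that $\DBS$ governs dilution when errors are measured by maximal distances, and computed the corresponding strong converse exponent \cite{regula2026}. For conversions between pairs of states with exponentially small error, Lipka-Bartosik et al.\ obtained general converse bounds, and achievability bounds for commuting targets \cite{lipka2024}. Our results give matching bounds for noncommuting targets and classical sources: without further assumptions for sequential sampling, and under a tail condition for a fixed sample size. R\'enyi orders strictly between one and two are not determined here.

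Section~\ref{sec:tests} turns approximate reverse tests into linear decompositions of the identity, and Section~\ref{sec:discs} reduces such decompositions on many copies to analytic discs on one copy. Sections~\ref{sec:main} and~\ref{sec:shape} prove the formula and describe the resulting curve. Section~\ref{sec:renyi} treats R\'enyi costs, and Section~\ref{sec:source} applies the results to memoryless sources.

\section{Approximate reverse tests}\label{sec:tests}

Throughout, $\rho$ and $\sigma$ are full-rank (\textit{faithful}) density operators on $\mathbb C^d$, logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm. We abbreviate
\[
M=\rho^{1/2}\sigma^{-1}\rho^{1/2},\qquad
D=\Tr[\rho(\log\rho-\log\sigma)],\qquad
\DBS=\Tr[\rho\log M].
\]

\begin{definition}\label{def:test}
An \textit{$\varepsilon$-accurate reverse test} for $(\rho,\sigma)$ consists of finitely many states $\tau_j$ and two probability distributions $\pv p,\pv q$ such that $\sum_jq_j\tau_j=\sigma$, while $\rho'=\sum_jp_j\tau_j$ satisfies
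\[
2-2\|\sqrt{\rho'}\sqrt\rho\|_1\leq\varepsilon .
\]
Its likelihood ratios are $\lambda_j=p_j/q_j$.
\end{definition}

For $\beta>0$, let $D_{1+\beta}(\pv p\Vert\pv q)=\beta^{-1}\log\sum_jp_j\lambda_j^\beta$, and let $D_1(\pv p\Vert\pv q)=D(\pv p\Vert\pv q)$ be the classical relative entropy. For $\beta\geq0$ and $0<r\leq\infty$, the \textit{cost at exponent $r$} is
\begin{align}
C_{1+\beta}(r)=\lim_{n\to\infty}\frac1n\inf D_{1+\beta}(\pv p\Vert\pv q),
\qquad C(r)=C_1(r),
\label{eq:cost}
\end{align}
where the infimum runs over the $e^{-nr}$-accurate reverse tests for $(\rho^{\otimes n},\sigma^{\otimes n})$. The existence of the limit is part of each theorem below. The error in Definition~\ref{def:test} is the squared Bures distance, which lies between the infidelity and twice the infidelity. Since the costs that we compute are continuous in $r$, either error measure gives the same values.

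\subsection{The retrodictive measurement of a test}

By Uhlmann's theorem, an $\varepsilon$-accurate test has an \textit{amplitude}, that is, a square matrix $W$ with
\[
WW^\dagger=\rho',\qquad \|W-\sqrt\rho\|_2^2\leq\varepsilon .
\]
If $W^+$ is the Moore--Penrose inverse, the operators $H_j=p_jW^+\tau_j(W^+)^\dagger+p_j(I-W^+W)$ form a POVM with $WH_jW^\dagger=p_j\tau_j$. When $\rho'$ is faithful, this is, up to a unitary, the retrodictive measurement of \cite{buscemi2026} with prior $\rho'$.

Let $S$ be a set of labels with $p_j,q_j>0$, and put $H_S=\sum_{j\in S}H_j$. Then
\begin{align}
H_SW^\dagger\sigma^{-1}WH_S\leq\sum_{j\in S}\lambda_jH_j .
\label{eq:row}
\end{align}
Indeed, $\sigma^{-1/2}WH_S$ is the product of the row $(\lambda_j^{-1/2}\sigma^{-1/2}WH_j^{1/2})_{j\in S}$ and the column $(\lambda_j^{1/2}H_j^{1/2})_{j\in S}$. The row is a contraction because $\sum_{j\in S}q_j\tau_j\leq\sigma$.

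In the opposite direction, a test can be assembled from an approximate amplitude.

\begin{lemma}\label{lem:assemble}
Let $\|W-\sqrt\rho\|_2^2\leq\varepsilon\leq1/4$, let $\Pi_j$ be orthogonal projections summing to $I$, and let $y_j>0$ satisfy $\sum_jW\Pi_jW^\dagger/y_j\leq\sigma$. There is a $4\varepsilon$-accurate reverse test with
\[
p_j\leq4\|W\Pi_j\|_2^2,\qquad p_j\leq4y_jq_j,
\]
and with one further label on which $\pv p$ vanishes.
\end{lemma}

\begin{proof}
Take $\tau_j\propto W\Pi_jW^\dagger$, $p_j=\|W\Pi_j\|_2^2/\|W\|_2^2$, and $q_j=\|W\Pi_j\|_2^2/y_j$. The further label prepares what remains of $\sigma$. We have $\|W\|_2\geq1/2$, and the amplitude $W/\|W\|_2$ is within $2\sqrt\varepsilon$ of $\sqrt\rho$.
\end{proof}

\subsection{Tests as decompositions of the identity}

The next proposition removes positivity from the problem. It compares reverse tests with sums of arbitrary matrices that satisfy
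\begin{align}
\|\sigma^{-1/2}\rho^{1/2}X_1\|_\infty^2\leq\lambda,\qquad
\|\rho^{1/2}X_2\|_2^2\leq\varepsilon,\qquad
\|X_3\rho^{1/2}\|_2^2\leq\delta .
\label{eq:three}
\end{align}

\begin{proposition}[Three-term decompositions]\label{prop:three}
Let $\rho,\sigma$ be faithful, let $\rho$ have $J$ distinct eigenvalues, and let $\lambda>0$.
\begin{enumerate}
\item For an $\varepsilon$-accurate test, let $S=\{j:0<p_j\leq\lambda q_j\}$ and $H=H_S$. Then $H=X_1+X_2$, where $X_1,X_2$ satisfy \eqref{eq:three}, and
\[
\|(I-H)\rho^{1/2}\|_2\leq\sqrt{1-\pv p(S)}+\sqrt\varepsilon,\qquad
\sqrt{\Tr[\rho H]}\geq\sqrt{\pv p(S)}-\sqrt\varepsilon .
\]
\item If $I=X_1+X_2+X_3$ and \eqref{eq:three} holds with $\varepsilon\leq1/16$, there is a $16\varepsilon$-accurate test with three labels such that
\[
p_1\leq32\lambda q_1,\qquad p_2\leq8\|M\|_\infty q_2,\qquad p_2\leq16J\delta,\qquad p_3=0 .
\]
\end{enumerate}
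\end{proposition}

\begin{proof}
For the first part, take $X_1=\rho^{-1/2}WH$ and $X_2=\rho^{-1/2}(\sqrt\rho-W)H$, and use \eqref{eq:row}. The remaining bounds follow from the triangle inequality, since $\|WH^{1/2}\|_2^2=\pv p(S)$ and $\|W(I-H)^{1/2}\|_2^2=1-\pv p(S)$.

For the second part, we round $X=X_1+X_2=I-X_3$ to a projection. Choose an orthonormal eigenbasis $\{e_i\}$ of $\rho$, with eigenvalues $\rho_i$, that diagonalizes the compression of $X_3^\dagger X_3$ to each eigenspace. Let $\mathcal V$ be the span of those $e_i$ with $\|X_3e_i\|^2\leq1/(4J)$. Splitting $v\in\mathcal V$ over the $J$ eigenspaces and applying Cauchy--Schwarz gives $\|X_3v\|\leq\|v\|/2$, so that $\|Xv\|\geq\|v\|/2$. The orthogonal projection $P$ onto $X\mathcal V$ can therefore be written as
\[
P=XB,\qquad B=BP,\qquad\|B\|_\infty\leq2 .
\]
If $e_i\in\mathcal V$, then $\|(I-P)e_i\|\leq\|e_i-Xe_i\|=\|X_3e_i\|$. Otherwise, $\|(I-P)e_i\|^2\leq1<4J\|X_3e_i\|^2$. Hence
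\[
\Tr[\rho(I-P)]\leq4J\sum_i\rho_i\|X_3e_i\|^2\leq4J\delta .
\]

Now put $W=\sqrt\rho\,X_1B+\sqrt\rho\,(I-P)$. Then $\|\sqrt\rho-W\|_2^2=\|\sqrt\rho\,X_2B\|_2^2\leq4\varepsilon$, and
\[
WPW^\dagger\leq4\lambda\sigma,\qquad W(I-P)W^\dagger\leq\rho\leq\|M\|_\infty\sigma .
\]
Apply Lemma~\ref{lem:assemble} with $\Pi_1=P$, $\Pi_2=I-P$, $y_1=8\lambda$, and $y_2=2\|M\|_\infty$.
\end{proof}

For $\rho^{\otimes n}$ we have $J\leq(n+1)^d$, so the losses in Proposition~\ref{prop:three} do not affect exponential rates.

\section{From tensor powers to analytic discs}\label{sec:discs}

A \textit{weighted Schatten norm} on $d\times d$ matrices has the form $N(X)=\|AXB\|_p$, with $A,B$ invertible and $1\leq p\leq\infty$. Its $n$-copy version is $N^{(n)}(X)=\|A^{\otimes n}XB^{\otimes n}\|_p$. Given finitely many such norms $N_i$, define
\[
K_n(X)=\min\Big\{\sum_iN_i^{(n)}(X_i):X=\sum_iX_i\Big\},
\qquad
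u(X)=\min_i\log N_i(X)^2 .
\]
Thus $K_n$ is a norm on $n$-copy matrices, whereas $u$ is a function of a single-copy matrix. Its \textit{disc envelope} is
\begin{align}
\widehat u(X)=\inf_{F(0)=X}\int_0^{2\pi}u\big(F(e^{i\theta})\big)\frac{d\theta}{2\pi},
\label{eq:envelope}
\end{align}
where $F$ ranges over polynomials with matrix coefficients.

We use three results from complex analysis.
\begin{itemize}
\item Poletsky's theorem \cite{poletsky1991,bu1992}: the disc envelope of an upper semicontinuous function on $\mathbb C^k$ is its largest plurisubharmonic minorant. In our case $u\geq\log\|\cdot\|_2^2-\text{const}$, so $\widehat u(X)$ is finite for $X\neq0$.
\item If $X$ lies in the polynomial hull of a compact set $\mathcal K\subset\mathbb C^k$, then $v(X)\leq\sup_{\mathcal K}v$ for every plurisubharmonic function $v$ on $\mathbb C^k$ \cite[Theorem 4.3.4]{hormander1990}.
\item Kiselman's minimum principle \cite{kiselman1978}: if $v(\zeta,X)$ is plurisubharmonic on $\{0<\re\zeta<1\}\times\mathbb C^k$ and independent of $\im\zeta$, then $\inf_\zeta v(\zeta,X)$ is plurisubharmonic in $X$.
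\end{itemize}

The upper bound in the following theorem is the usual construction of complex interpolation for families of norms \cite{coifman1982}. The lower bound rests on an estimate of de Finetti type, in the spirit of \cite{christandl2009}. Related comparisons of norms on symmetric tensors appear in \cite{finski2022}.

\begin{theorem}[Single-copy reduction]\label{thm:reduction}
For any finite family of weighted Schatten norms and any $X\neq0$,
\[
\lim_{n\to\infty}\frac1n\log K_n(X^{\otimes n})^2=\widehat u(X).
\]
Moreover, $\widehat u(X)<c$ if and only if some polynomial $F$ with $F(0)=X$ satisfies $u(F)<c$ on the whole unit circle.
\end{theorem}

\begin{proof}
Suppose that the integral in \eqref{eq:envelope} is less than $c$ for some $F$. By upper semicontinuity, $u(F)$ is bounded above on the circle by a real trigonometric polynomial with mean $c'<c$. Write it as $c'+\re g$, where $g$ is a polynomial with $g(0)=0$. The entire function $G=e^{-g/2}F$ has $G(0)=X$ and $u(G)\leq c'$ on the circle. Truncating its Taylor series proves the nontrivial direction of the last assertion. Furthermore,
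\[
X^{\otimes n}=\int_0^{2\pi}G(e^{i\theta})^{\otimes n}\,\frac{d\theta}{2\pi},
\qquad
K_n(G^{\otimes n})\leq\min_iN_i(G)^n .
\]
Hence $K_n(X^{\otimes n})^2\leq e^{nc}$, which proves the upper bound.

For the lower bound, we first show that every permutation-invariant operator $Z$ on $(\mathbb C^d)^{\otimes n}$ satisfies
\begin{align}
\|Z\|_{p'}\leq\poly(n)\sup_{\|Y\|_p\leq1}\big|\Tr[ZY^{\otimes n}]\big|,
\qquad\frac1p+\frac1{p'}=1 .
\label{eq:definetti}
\end{align}
By Schur--Weyl duality, $Z=\bigoplus_\nu Z_\nu\otimes I_{m_\nu}$ and $Y^{\otimes n}=\bigoplus_\nu\pi_\nu(Y)\otimes I_{m_\nu}$. The number of Young diagrams $\nu$ and the dimensions $d_\nu$ of the representations $\pi_\nu$ are polynomially bounded, and $m_\nu\geq e^{nH(\nu/n)}/\poly(n)$, where $H(\nu/n)$ is the Shannon entropy \cite{harrow2005}. Fix $\nu$, and let $T=\operatorname{diag}(\nu/n)^{1/p}$, with $T=I$ if $p=\infty$. Then $\|T\|_p=1$, and the highest weight vector is an eigenvector of $\pi_\nu(T)$ with eigenvalue $e^{-nH(\nu/n)/p}$. For independent Haar unitaries $U,V$, Schur orthogonality gives
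\[
\mathbb E\,\big|\Tr[Z(UTV)^{\otimes n}]\big|^2
=\sum_\mu\frac{m_\mu^2}{d_\mu^2}\|Z_\mu\|_2^2\,\|\pi_\mu(T)\|_2^2
\geq\frac{m_\nu^{2/p'}\|Z_\nu\|_\infty^2}{\poly(n)} .
\]
Since $\|Z\|_{p'}\leq\sum_\nu(d_\nu m_\nu)^{1/p'}\|Z_\nu\|_\infty$, this proves \eqref{eq:definetti}.

By scaling, it now suffices to show that $\widehat u(X)\leq0$ if $K_n(X^{\otimes n})\leq1$ for infinitely many $n$. Let $\mathcal K=\{u\leq0\}$ be the union of the unit balls of the norms $N_i$. A homogeneous polynomial of degree $n$ in the matrix entries has the form $P(Y)=\Tr[ZY^{\otimes n}]$, with $Z$ permutation invariant. Apply H\"older's inequality to each term of an optimal decomposition of $X^{\otimes n}$, and then apply \eqref{eq:definetti} to $(B_i^{-1})^{\otimes n}Z(A_i^{-1})^{\otimes n}$. This gives
\[
|P(X)|\leq\poly(n)\,K_n(X^{\otimes n})\sup_{\mathcal K}|P| .
\]

If $Q$ is homogeneous of degree $k\geq1$, take $P=Q^{\lfloor n/k\rfloor}E^{\,n-k\lfloor n/k\rfloor}$, where $E$ is a linear form with $E(X)=1$. Letting $n\to\infty$ along the given subsequence yields $|Q(X)|\leq\sup_{\mathcal K}|Q|$. For an arbitrary polynomial $Q$ of degree $k$, each homogeneous component of $Q^m$ is bounded on $\mathcal K$ by $\sup_{\mathcal K}|Q|^m$, because $\mathcal K$ is invariant under phases. Hence $|Q(X)|^m\leq(km+1)\sup_{\mathcal K}|Q|^m$ for every $m$. Thus $X$ lies in the polynomial hull of $\mathcal K$, and $\widehat u(X)\leq\sup_{\mathcal K}\widehat u\leq0$.
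\end{proof}

For two norms with commuting weights, the envelope is explicit.

\begin{proposition}[Two norms]\label{prop:two}
Let $N_i(X)=\|A_iXB_i\|_{p_i}$ for $i=0,1$, where $p_0=2$, the weights are positive definite, and $[A_0,A_1]=[B_0,B_1]=0$. Put
\[
A_\zeta=A_0^{1-\zeta}A_1^\zeta,\qquad B_\zeta=B_0^{1-\zeta}B_1^\zeta,\qquad
\frac1{p_\zeta}=\frac{1-\zeta}{p_0}+\frac{\zeta}{p_1},
\]
and $N_s(X)=\|A_sXB_s\|_{p_s}$ for $0\leq s\leq1$. For $X\neq0$, the function $s\mapsto\log N_s(X)$ is convex, and
\[
\widehat u(X)=\min_{0\leq s\leq1}\log N_s(X)^2 .
\]
\end{proposition}

\begin{proof}
By Schatten duality,
\[
N_{\re\zeta}(X)=\sup_{\omega,V}\big|\Tr[A_\zeta XB_\zeta\,\omega^{1-1/p_\zeta}V]\big|,
\]
where $\omega$ is a faithful state and $V$ is unitary. The left side is continuous, and each trace is holomorphic in $(\zeta,X)$. Hence $\log N_{\re\zeta}(X)$ is plurisubharmonic, and in particular convex in $\re\zeta$. By Kiselman's principle, $\min_s\log N_s^2$ is a plurisubharmonic minorant of $u$, and is therefore at most $\widehat u$.

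Conversely, let $0<s<1$ and normalize $N_s(X)=1$. Write $A_sXB_s=V\omega^{1/p_s}$, with $V$ unitary and $\omega$ a state, and set $F(\zeta)=A_\zeta^{-1}V\omega^{1/p_\zeta}B_\zeta^{-1}$, taking powers on the support. This function is bounded on the strip $0\leq\re\zeta\leq1$, and it satisfies $F(s)=X$ and $u(F)\leq0$ on both boundary lines. The three-lines theorem for the subharmonic function $\widehat u(F)$ gives $\widehat u(X)\leq0$.
\end{proof}

\section{The relative-entropy cost}\label{sec:main}

We apply Theorem~\ref{thm:reduction} to the three norms in \eqref{eq:three}. Define
\begin{align}
u_{\ell,r,x}(X)&=\min\Big\{\log\|\sigma^{-1/2}\rho^{1/2}X\|_\infty^2-\ell,\ \
\log\|\rho^{1/2}X\|_2^2+r,\ \
\log\|X\rho^{1/2}\|_2^2+x\Big\},
\label{eq:u}\\
\Lambda(r,x)&=\inf\big\{\ell:\widehat u_{\ell,r,x}(I)<0\big\},
\label{eq:Lambda}
\end{align}
where the middle term is omitted if $r=\infty$. By the last assertion of Theorem~\ref{thm:reduction}, $\Lambda(r,0)$ is the quantity described by \eqref{eq:intro}. The additional parameter $x$ controls the probability of a large likelihood ratio.

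\begin{theorem}[The cost of accuracy]\label{thm:main}
Let $\rho,\sigma$ be faithful states in finite dimension, and let $0<r\leq\infty$.
\begin{enumerate}
\item The limit defining $C(r)$ exists, and $C(r)=\Lambda(r,0)$.
\item Let $0<x\leq r$ with $x$ finite. Then $\Lambda(r,x)$ is the infimum of the numbers $\ell$ such that, for all large $n$, some $e^{-nr}$-accurate reverse test for $(\rho^{\otimes n},\sigma^{\otimes n})$ has
\[
\pv p\{j:\lambda_j>e^{n\ell}\}\leq e^{-nx}.
\]
\end{enumerate}
The function $\Lambda$ is finite and concave on $\{0<r<\infty,\ x\geq0\}$.
\end{theorem}

\begin{proof}
Write $U(\ell,r,x)=\widehat u_{\ell,r,x}(I)$.

\emph{Achievability.} Suppose that $U(\ell,r,x)<0$, with $r>0$ and $x\geq0$. By Theorem~\ref{thm:reduction}, for some $a>0$ and all large $n$, the $n$-copy identity has a decomposition satisfying \eqref{eq:three} with
\[
\lambda=e^{n(\ell-a)},\qquad\varepsilon=e^{-n(r+a)},\qquad\delta=e^{-n(x+a)} .
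\]
For large $n$, Proposition~\ref{prop:three} then gives an $e^{-nr}$-accurate test with $\lambda_1\leq e^{n\ell}$, $p_2\leq e^{-n(x+a/2)}$, and $\log\lambda_2\leq O(n)$. This test meets the tail constraint, and it has $D(\pv p\Vert\pv q)\leq n\ell+o(1)$.

\emph{Concavity.} The preceding bound shows that $\Lambda\geq0$, and the constant disc gives $\Lambda\leq\log\|M\|_\infty$. For each disc, the integral in \eqref{eq:envelope} is concave in $(\ell,r,x)$ and nonincreasing in $\ell$. The same is true of their infimum $U$, which is finite and hence continuous. Therefore $\{U\geq0\}=\{\ell\leq\Lambda(r,x)\}$ is convex, and $\Lambda$ is concave. In particular, $\Lambda$ is continuous for $r,x>0$, and $\Lambda(\cdot,0)$ is continuous on $(0,\infty)$. The same argument gives continuity of $\Lambda(\infty,\cdot)$ on $(0,\infty)$.

\emph{Converse for the tail.} If tests as in the second statement exist, Proposition~\ref{prop:three} and $x\leq r$ give $K_n(I)\leq4$ for the norms with parameters $(\ell,r,x)$. Hence $U(\ell,r,x)\leq0$, and so $U(\ell+a,r-a,x-a)\leq-a$ for $0<a<x$. Letting $a\downarrow0$ gives $\Lambda(r,x)\leq\ell$.

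\emph{Converse for the relative entropy.} Suppose that $e^{-nr}$-accurate tests with $D(\pv p\Vert\pv q)\leq n\ell'$ exist for infinitely many $n$, and let $\ell>\ell'$. Since $\sum_jp_j(\log\lambda_j)_+\leq D(\pv p\Vert\pv q)+1$, Markov's inequality bounds $\pv p\{\lambda_j\leq e^{n\ell}\}$ away from zero. Proposition~\ref{prop:three} thus provides $n$-copy operators
\begin{align}
0\leq H=X_1+X_2\leq I,\qquad\Tr[\rho^{\otimes n}H]\geq c_0>0,
\label{eq:H}
\end{align}
where $X_1,X_2$ satisfy \eqref{eq:three} with $\lambda=e^{n\ell}$ and $\varepsilon=e^{-nr}$, and $c_0$ is independent of $n$. It remains to pass from $H$ to the identity.

Fix $0<a<r$, and let $K_n$ refer to the parameters $(\ell+a,r-a,0)$. For $\zeta\in\mathbb C$, consider the linear map
\[
\Phi_\zeta(X)=\zeta X+(1-\zeta)\Tr[\rho X]\,I .
\]
The map $\Phi_0$ is an orthogonal projection for the norm $\|X\rho^{1/2}\|_2$. Hence $\Phi_\zeta$ is unitary for this norm when $|\zeta|=1$, and on the whole circle
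\[
K_n\big(\Phi_\zeta^{\otimes n}(H)\big)\leq\|H(\rho^{\otimes n})^{1/2}\|_2\leq1 .
\]
On the other hand, $\mathrm{id}-\Phi_0$ is a finite sum of maps $X\mapsto AXB$. Acting on one tensor factor, it is therefore bounded in each of our $n$-copy norms by a constant $c_1$ independent of $n$. Using $H=X_1+X_2$, we obtain
\[
K_n\big(\Phi_\zeta^{\otimes n}(H)\big)\leq2e^{-na/2}(1+c_1|\zeta-1|)^n\leq2e^{-na/4}
\]
on an arc around $\zeta=1$ whose normalized length $\theta>0$ is independent of $n$.

The logarithm of the norm of a polynomial is subharmonic, and $\Phi_0^{\otimes n}(H)=\Tr[\rho^{\otimes n}H]\,I$. Averaging over the circle gives
\[
\log\big(c_0K_n(I)\big)\leq\theta\,(\log2-na/4).
\]
By Theorem~\ref{thm:reduction}, $U(\ell+a,r-a,0)<0$, so that $\Lambda(r-a,0)\leq\ell+a$. Let $a\downarrow0$ and $\ell\downarrow\ell'$.
\end{proof}

\begin{corollary}[Tail exponent of exact reverse tests]
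For faithful $\rho,\sigma$ and $x>0$,
\[
\Lambda(\infty,x)=\min_{0<s\leq1}\frac1s\Big\{\log\big\|M^{s/2}\rho^{(1-s)/2}\big\|_{2/(1-s)}^2+(1-s)x\Big\}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:two} to $e^{x/2}\|X\rho^{1/2}\|_2$ and $e^{-\ell/2}\|M^{1/2}X\|_\infty$ at $X=I$.
\end{proof}

This is the small-error counterpart of the strong converse exponent in \cite[Proposition 3]{regula2026}.

\section{Relative entropies selected by the accuracy}\label{sec:shape}

We now describe $C(r)$ at high, intermediate, and low accuracy.

\subsection{High accuracy: the Belavkin--Staszewski plateau}

\begin{corollary}[A finite exponent is as costly as exactness]\label{cor:plateau}
Let $\rho,\sigma$ be faithful, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\rho$. On $(0,\infty)$, the function $C$ is concave and nondecreasing, with values in $[D,\DBS]$. Moreover,
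\[
C(r)=\DBS\qquad\text{whenever }r\geq\log\kappa .
\]
\end{corollary}

\begin{proof}
Monotonicity is immediate, and concavity is part of Theorem~\ref{thm:main}. Data processing and Fannes' inequality give $D(\pv p\Vert\pv q)\geq D(\rho'\Vert\sigma^{\otimes n})\geq nD-o(n)$. Matsumoto's theorem \cite[Theorem 2.4]{matsumoto2010} and the additivity of $\DBS$ give $C(\infty)=\DBS$. Finally, $\kappa\|\rho^{1/2}X\|_2^2\geq\|X\rho^{1/2}\|_2^2$ for every $X$. Hence $u_{\ell,r,0}=u_{\ell,\infty,0}$ for $r\geq\log\kappa$.
\end{proof}

\subsection{Intermediate accuracy: bounds from power references}

Put $M_t=\rho^{1/2}\sigma^{-t}\rho^{1/2}$ and
\[
G_t=\Tr[\rho\log M_t]-(1-t)\Tr[\rho\log\sigma],\qquad0\leq t\leq1 .
\]
By \cite[Theorem 3.1]{buscemi2026}, $G_t$ is the least relative entropy of the forward process with respect to the reverse process in a retrodictive test with reference $\sigma^t/\Tr\sigma^t$. It is the geodesic divergence generated by $-\log$, with $G_0=D$ and $G_1=\DBS$. Each reference of this family gives a line lying above the cost curve.

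\begin{proposition}[Geodesic upper bounds]\label{prop:geodesic}
For faithful $\rho,\sigma$, $0<r<\infty$, and $0<t\leq1$,
\begin{align}
C(r)\leq D+\frac{G_t-D+(1-t)r}{t}.
\label{eq:geodesic}
\end{align}
\end{proposition}

\begin{proof}
Let $\ell$ exceed the right side, and put $c=t\ell-(1-t)r$, so that
\[
c>\Tr[\rho\log M_t]-(1-t)\Tr[\rho\log\rho].
\]
Write $u=u_{\ell,r,0}$. Proposition~\ref{prop:two}, applied to the first two norms in the variable $\rho^{1/2}X$, gives
\[
\widehat u(X)\leq\log\|\sigma^{-t/2}\rho^{1/2}X\|_{2/(1-t)}^2-c .
\]
Consider $X(\zeta)=e^{c\zeta/2}M_t^{-\zeta/2}\rho^{(1-t)\zeta/2}$. On the line $\re\zeta=1$, the last bound is zero. On the line $\re\zeta=-h$,
\[
\widehat u(X(\zeta))\leq\log\|X(\zeta)\rho^{1/2}\|_2^2=-ch+\log\Tr[M_t^h\rho^{1-(1-t)h}] .
\]
The right side vanishes at $h=0$ and has negative derivative there, so it is negative for small $h>0$. The three-lines theorem on $-h\leq\re\zeta\leq1$ gives $\widehat u(I)<0$.
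\end{proof}

\subsection{Low accuracy: a square-root law}

\begin{theorem}[Departure from the Umegaki cost]\label{thm:sqrt}
Let $\rho,\sigma$ be faithful and noncommuting. There are constants $0<c_-\leq c_+$, depending on the states, such that for all sufficiently small $r>0$,
\[
D+c_-\sqrt r\leq C(r)\leq D+c_+\sqrt r .
\]
\end{theorem}

\begin{proof}
The derivative of $\Tr[\rho\log M_t]$ at $t=0$ is $-\Tr[\rho\log\sigma]$, so $G_t=D+O(t^2)$. Taking $t=\sqrt r$ in \eqref{eq:geodesic} proves the upper bound. For the lower bound, we derive a necessary condition for $\ell>C(r)$ and violate it with a small disc.

\emph{A necessary condition.} Let $\ell>C(r)$, and let $H$ be as in \eqref{eq:H}, with $W$ the amplitude of the test. Writing a subscript $n$ for the $n$th tensor power, define the polynomial
\[
P(Z)=\Tr[\rho_n^{1/2}Z_n\,\rho_n^{1/2}H].
\]
Then $P(I)\geq c_0$ and $|P(Z)|\leq\|Z\rho^{1/2}\|_2^n$. For $0\leq b\leq1$, H\"older's inequality for the matrix entries in the eigenbases of $\sigma_n$ and $\rho_n$, followed by \eqref{eq:row}, gives
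\[
\|\sigma_n^{-b/2}WH\rho_n^{b/2}\|_2\leq\|WH\|_2^{1-b}\,\|\sigma_n^{-1/2}WH\rho_n^{1/2}\|_2^b\leq e^{nb\ell/2}.
\]
Splitting $\rho_n^{1/2}H=WH+(\rho_n^{1/2}-W)H$, we obtain the second bound
\[
|P(Z)|\leq e^{nb\ell/2}\|\rho^{(1-b)/2}Z\sigma^{b/2}\|_2^n+e^{-nr/2}\|\rho^{1/2}Z\|_2^n .
\]
Let $Z(\zeta)$ be a polynomial with $Z(0)=I$ that does not vanish on the unit circle, and let $b$ be a continuous function from the circle to $[0,1]$. Apply Jensen's inequality to $P(Z(\zeta))$ and let $n\to\infty$. It follows that the function
\begin{align}
\min\Big\{\log\Tr[\rho Z^\dagger Z],\
\max\big\{b\ell+\log\Tr[\rho^{1-b}Z\sigma^bZ^\dagger],\ \log\Tr[\rho ZZ^\dagger]-r\big\}\Big\}
\label{eq:necessary}
\end{align}
has nonnegative mean on the circle.

\emph{Choice of direction.} Let $L=\log\rho-\log\sigma-D\,I$ and $v=\Tr[\rho L^2]$. In an eigenbasis of $\rho$, define $Y_{kl}=2\rho_kL_{kl}/(\rho_k+\rho_l)$, and put
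\[
m=\Tr[\rho YL],\qquad a_1=\Tr[\rho YY^\dagger],\qquad a_2=\Tr[\rho Y^\dagger Y].
\]
Direct summation gives $\Tr[\rho Y]=0$, $a_1+a_2=2m$, and
\[
m-v=\frac12\sum_{k,l}\frac{(\rho_k-\rho_l)^2}{\rho_k+\rho_l}|L_{kl}|^2>0,
\]
where the inequality is strict because $[\rho,\sigma]\neq0$. For $Z=I+wY$, Taylor expansion gives
\begin{align}
\log\Tr[\rho^{1-b}Z\sigma^bZ^\dagger]
=-bD+\frac v2b^2-2mb\re w+a_1|w|^2+O\big((b+|w|)^3\big).
\label{eq:taylor}
\end{align}

\emph{Choice of disc.} The function
\[
\chi(w)=\min\big\{a_2|w|^2,\ a_1|w|^2-(4m-2v)(\re w)_+^2\big\}
\]
is positively homogeneous of degree two and locally Lipschitz, and $\chi(1)+\chi(i)\leq2(v-m)<0$. For $0<\theta<1/2$, let $g(\zeta)=\big(i\frac{1-\zeta}{1+\zeta}\big)^\theta$. This function belongs to the Hardy space $H^2$, with $|g(0)|=1$ and $\|g\|_{H^2}\to\infty$ as $\theta\uparrow1/2$. Its boundary values have argument $0$ on one half of the circle and $\pi\theta$ on the other, with the same distribution of moduli. The mean of $\chi(g-g(0))$ is therefore
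\[
\tfrac12\big(\chi(1)+\chi(e^{i\pi\theta})\big)\|g\|_{H^2}^2+O(\|g\|_{H^2}),
\]
which is negative for $\theta$ close to $1/2$. Approximation in $H^2$ yields a polynomial $h$ with $h(0)=0$ for which $\chi(h)$ has negative mean.

Choose $c>0$ so small that $\chi(h)+2c|h|$ still has negative mean, and put $K=(4m-2v)\max_{|\zeta|=1}|h|^2$. In \eqref{eq:necessary}, take
\[
Z=I+thY,\qquad b=2t(\re h)_+,\qquad\ell=D+ct,\qquad r=Kt^2 .
\]
By \eqref{eq:taylor}, the resulting function is at most $t^2(\chi(h)+2c|h|)+O(t^3)$, uniformly on the circle. Its mean is negative for small $t>0$. Hence $C(Kt^2)\geq D+ct$ for all such $t$.
\end{proof}

\section{R\'enyi costs of order at least two}\label{sec:renyi}

For $\alpha>1$ and $z>0$, the $\alpha$-$z$ divergence \cite{audenaert2015} is
\[
D_{\alpha,z}(\rho\Vert\sigma)=\frac1{\alpha-1}\log\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
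\]
For orders at least two, the three norms of Section~\ref{sec:main} are replaced by two, and the cost becomes explicit.

\begin{theorem}[Closed formula and simultaneous optimality]\label{thm:renyi}
Let $\rho,\sigma$ be faithful states in finite dimension, and let $0<r<\infty$. For every $1\leq\beta<\infty$, the limit \eqref{eq:cost} exists and equals
\begin{align}
C_{1+\beta}(r)=\min_{0<s\leq1}\Big\{D_{\alpha_s,z_s}(\rho\Vert\sigma)+\frac{1-s}{s}\,r\Big\},
\qquad
\frac1{z_s}=1-s+\frac s\beta,\quad\alpha_s=1+sz_s .
\label{eq:renyi}
\end{align}
One sequence of $e^{-nr}$-accurate tests satisfies $D_{1+\beta}(\pv p\Vert\pv q)\leq nC_{1+\beta}(r)+O(\log n)$ for all these $\beta$ at once, with a remainder that is uniform in $\beta$.
\end{theorem}

We first compare tests with approximate amplitudes in the norm
\[
\|W\|_{(\beta)}=\|\sigma^{-1/2}W\rho^{1/(2\beta)}\|_{2\beta}.
\]
At $\varepsilon=0$, the comparison reduces, up to constants, to Rubboli's bounds for exact preparation \cite{rubboli2026}, where the correction by the size of the spectrum of $\rho$ already appears.

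\begin{proposition}\label{prop:renyi-oneshot}
Let $\rho,\sigma$ be faithful, and let $\rho$ have $J$ distinct eigenvalues.
\begin{enumerate}
\item For every $\varepsilon$-accurate test and $\beta\geq1$, there is a matrix $W'$ with $\|W'-\sqrt\rho\|_2^2\leq4\varepsilon$ and $\log\|W'\|_{(\beta)}^2\leq D_{1+\beta}(\pv p\Vert\pv q)+\log4$.
\item If $\|W-\sqrt\rho\|_2^2\leq\varepsilon\leq1/4$, there is a $4\varepsilon$-accurate test such that, for all $\beta\geq1$, $D_{1+\beta}(\pv p\Vert\pv q)\leq\log\|W\|_{(\beta)}^2+\log(64J)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first part, we may assume that the divergence is finite. Let $W$ and $\{H_j\}$ be the amplitude and the POVM of the test, and set
\[
S=\big\{j:p_j>\|(W-\sqrt\rho)H_j^{1/2}\|_2^2\big\},\qquad W'=WH_S .
\]
Then $\|W-W'\|_2^2\leq\sum_{j\notin S}p_j\leq\varepsilon$, and $\Tr[\rho H_j]\leq4p_j$ for $j\in S$. By \eqref{eq:row},
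\[
\|W'\|_{(\beta)}^{2\beta}
\leq\Tr\Big[\Big(\rho^{\frac1{2\beta}}\sum_{j\in S}\lambda_jH_j\,\rho^{\frac1{2\beta}}\Big)^\beta\Big]
\leq\sum_{j\in S}\lambda_j^\beta\Tr[\rho H_j]
\leq4\sum_jp_j\lambda_j^\beta .
\]
The middle step is the Araki--Lieb--Thirring inequality $\Tr(B^{1/2}AB^{1/2})^\beta\leq\Tr[B^\beta A^\beta]$ for $A,B\geq0$ \cite{araki1990}, applied on a Naimark dilation of $\{H_j\}$.

For the second part, let $T=W^\dagger\sigma^{-1}W$. Choose an eigenbasis $\{e_i\}$ of $\rho$ that diagonalizes the compression of $T$ to each eigenspace, and put $y_i=J\langle e_i,Te_i\rangle$. The pinching inequality $T\leq\sum_iy_ie_ie_i^\dagger$ implies
\[
\sum_{i:y_i>0}We_ie_i^\dagger W^\dagger/y_i\leq\sigma ,
\]
and the columns $We_i$ with $y_i=0$ vanish. Replace by zero every column with $\|We_i\|^2>4\rho_i$. This preserves the last inequality and does not increase the distance from $\sqrt\rho$. Lemma~\ref{lem:assemble} now gives a test with $p_i\leq16\rho_i$ and $\lambda_i\leq4y_i$. The numbers $\rho_i^{1/\beta}\langle e_i,Te_i\rangle$ are the diagonal entries of $\rho^{1/(2\beta)}T\rho^{1/(2\beta)}$, so
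\[
\sum_ip_i\lambda_i^\beta\leq16(4J)^\beta\sum_i\rho_i\langle e_i,Te_i\rangle^\beta\leq16(4J)^\beta\|W\|_{(\beta)}^{2\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
The norms $N_s(W)=\|\sigma^{-s/2}W\rho^{s/(2\beta)}\|_{2z_s}$ interpolate between $\|W\|_2$ and $\|W\|_{(\beta)}$, and
\[
\phi(s):=\log N_s(\sqrt\rho)^2=sD_{\alpha_s,z_s}(\rho\Vert\sigma),\qquad\phi(0)=0 .
\]
H\"older's inequality gives $\phi(s)\geq0$ and $\phi(1)\leq\log\|M\|_\infty$. Hence the minimum in \eqref{eq:renyi} is attained at a point with
\begin{align}
\frac{1-s}{s}\leq\frac{\log\|M\|_\infty}{r}.
\label{eq:slope}
\end{align}

Suppose that $e^{-nr}$-accurate tests with $D_{1+\beta}(\pv p\Vert\pv q)\leq n\ell$ exist for infinitely many $n$. For the two norms $e^{r/2}N_0$ and $e^{-\ell/2}N_1$, Proposition~\ref{prop:renyi-oneshot} gives $K_n(\sqrt\rho^{\,\otimes n})\leq4$. By Theorem~\ref{thm:reduction} and Proposition~\ref{prop:two}, some $s\in[0,1]$ satisfies
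\[
\phi(s)+(1-s)r-s\ell\leq0 .
\]
Since $r>0$, we have $s>0$. This proves the converse.

For achievability, decompose $\sqrt\rho^{\,\otimes n}$ into the blocks $T=\Pi_\nu Q_b\sqrt\rho^{\,\otimes n}P_a$. Here $\Pi_\nu$ is a Schur--Weyl projection, and $P_a,Q_b$ are the spectral projections of $\rho^{\otimes n},\sigma^{\otimes n}$ with eigenvalues $a,b$. The blocks are Hilbert--Schmidt orthogonal, and each has the form $T'\otimes I_{m_\nu}$. Let $k_n=\poly(n)$ bound both their number and the dimensions $d_\nu$. For each block, put
\[
w_s=b^{-s}a^{s/\beta}m_\nu^{1/z_s}\|T'\|_\infty^2=w_0^{1-s}w_1^s .
\]
Since the projections commute with the weights on their respective sides,
\[
w_s\leq N_s^{(n)}(T)^2\leq\min\{k_nw_s,\ e^{n\phi(s)}\}.
\]

Let $W$ be the sum of the blocks with $w_0\geq e^{-nr}/(4k_n^2)$. This choice does not depend on $\beta$, and it gives $\|W-\sqrt\rho^{\,\otimes n}\|_2^2\leq e^{-nr}/4$. Every retained block satisfies
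\[
\log w_1\leq\frac{n\phi(s)}s+\frac{1-s}{s}\big(nr+\log(4k_n^2)\big),
\]
and $N_1^{(n)}(W)^2\leq k_n^3\max w_1$. Take the minimizing $s$, use \eqref{eq:slope}, and apply the second part of Proposition~\ref{prop:renyi-oneshot}.
\end{proof}

\begin{corollary}[$\alpha$-$z$ divergences from preparation costs]
Let $\rho,\sigma$ be faithful, $\alpha>1$, and $\max\{1,\alpha-1\}\leq z<\alpha$. With $\beta=(\alpha-1)/(\alpha-z)$,
\[
D_{\alpha,z}(\rho\Vert\sigma)=\sup_{0<r<\infty}\Big\{C_{1+\beta}(r)-\frac{z-\alpha+1}{\alpha-1}\,r\Big\}.
\]
\end{corollary}

\begin{proof}
The assumptions give $\beta\geq1$ and $(\alpha,z)=(\alpha_s,z_s)$ for $s=(\alpha-1)/z\in(0,1]$. The function $\phi$ is convex by Proposition~\ref{prop:two}, and $\phi(0)=0$. Hence $\phi(s)/s$ is a continuous, convex, nonincreasing function of $(1-s)/s$, and the Legendre transform \eqref{eq:renyi} can be inverted.
\end{proof}

\begin{remark}[Boundary cases]
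Together with the sandwiched line $z=\alpha$, these parameters form the part $z\geq1$ of the data-processing region for $\alpha>1$ \cite{zhang2020}. As $r\to\infty$, the cost \eqref{eq:renyi} tends to $D_{1+\beta,\beta}$, in agreement with \cite{rubboli2026}. As $\beta\to\infty$, the parameters approach the sandwiched line, and the formula becomes that of \cite{li2023}. At $\beta=1$ we have $z_s=1$, so the order-two cost depends only on the Nussbaum--Szko\l{}a distributions, which are the optimal joint laws at the flat reference \cite{buscemi2026}.
\end{remark}

\section{Preparation from a memoryless source}\label{sec:source}

So far, the input distributions could be chosen freely. Suppose instead that the device receives independent samples from one of two distributions $\pv a\neq\pv b$ on a finite alphabet, with $\pv b$ strictly positive. Using the samples and private randomness, it prepares one of finitely many states. We call the procedure \textit{$(n,r)$-accurate} if its average output is $\sigma^{\otimes n}$ under $\pv b$, and is within squared Bures distance $e^{-nr}$ of $\rho^{\otimes n}$ under $\pv a$. Write $\Sigma_k$ for the log-likelihood ratio of the first $k$ samples.

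\begin{theorem}[Conversion of a classical pair into a quantum pair]\label{thm:source}
Let $\rho,\sigma$ be faithful states in finite dimension, and let $0<r<\infty$.
\begin{enumerate}
\item \emph{Sequential sampling.} If the number of samples may be any stopping time that is almost surely finite under both distributions, its least expectation under $\pv a$, over all $(n,r)$-accurate procedures, is
\[
n\,\frac{C(r)}{D(\pv a\Vert\pv b)}+o(n).
\]
\item \emph{Fixed sample size.} Put $\Delta=\inf_{\beta\geq1}\{D_{1+\beta}(\pv a\Vert\pv b)-C_{1+\beta}(r)\}$. If $\Delta<0$, then for large $n$ no $(n,r)$-accurate procedure uses only $n$ samples. If $\Delta>0$, such a procedure exists for all large $n$, provided that
\begin{align}
\limsup_{n\to\infty}\frac1n\log\Pr\nolimits_{\pv a}[\Sigma_n<n\ell_0]<-r
\qquad\text{for some }\ell_0>C_2(r).
\label{eq:lighttail}
\end{align}
\end{enumerate}
\end{theorem}

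Condition~\eqref{eq:lighttail} holds, for example, if $\log(a_i/b_i)>C_2(r)$ whenever $a_i>0$.

\begin{proof}
Every procedure defines a reverse test. By Wald's identity and classical data processing, its relative entropy is at most $D(\pv a\Vert\pv b)$ times the expected sample size. With $n$ samples, its R\'enyi divergences are at most $nD_{1+\beta}(\pv a\Vert\pv b)$. This proves both converse statements.

For achievability, start from an $e^{-nr'}$-accurate test with $r'>r$. Suppose that a procedure reports $j$ only when the observed likelihood ratio is at least $\lambda_j$, and does so with probability at most $p_j$ under $\pv a$. Suppose also that it otherwise reports a failure, with probability at most $e^{-nr'}$ under $\pv a$. Under $\pv b$, it then reports $j$ with probability $q_j'\leq q_j$. Prepare $\tau_j$ on report $j$, and a state proportional to $\sigma^{\otimes n}-\sum_jq_j'\tau_j$ on failure. The output under $\pv b$ is exactly $\sigma^{\otimes n}$. The output under $\pv a$ and the state $\rho'$ of the test dominate a common positive operator of trace at least $1-e^{-nr'}$, so their squared Bures distance is at most $2e^{-nr'}$. By the triangle inequality, the procedure is $(n,r)$-accurate for large $n$.

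In the sequential case, draw $j$ from $\pv p$, and sample until $\Sigma_k\geq\log\lambda_j$ or $\Sigma_k<-nr'$. Report $j$ in the first event and a failure in the second, which has probability at most $e^{-nr'}$ under $\pv a$. The overshoot at the upper threshold is bounded, so Wald's identity bounds the expected sample size by $(D(\pv p\Vert\pv q)+O(1))/D(\pv a\Vert\pv b)$. Choose asymptotically optimal tests and let $r'\downarrow r$.

For a fixed sample size, we compare tails as in the classical large-sample argument of \cite{mu2021}. By \eqref{eq:slope}, $C_{1+\beta}(r')\to C_{1+\beta}(r)$ uniformly in $\beta$ as $r'\downarrow r$. We can therefore choose $r'>r$ and $\delta>0$ so that, for large $n$, $\Pr_{\pv a}[\Sigma_n<n\ell_0]\leq e^{-nr'}$ and the tests of Theorem~\ref{thm:renyi} satisfy
\[
D_2(\pv p\Vert\pv q)\leq n(\ell_0-2\delta),\qquad
D_{1+\beta}(\pv p\Vert\pv q)\leq n\big(D_{1+\beta}(\pv a\Vert\pv b)-2\delta\big)\quad(\beta\geq1).
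\]
Let $\ell_1=D(\pv a\Vert\pv b)$. The law of large numbers gives $\ell_0\leq\ell_1$, so monotonicity in the order extends the second inequality to all $\beta>0$. With $\mathcal I(\ell)=\sup_{\beta\geq0}\beta(\ell-D_{1+\beta}(\pv a\Vert\pv b))$, Markov's inequality gives
\begin{align}
\pv p\{\log\lambda_j>n\ell\}\leq\min\big\{e^{-n(\ell-\ell_0+2\delta)},\ e^{-n\mathcal I(\ell+2\delta)}\big\}.
\label{eq:markov}
\end{align}

We claim that, for large $n$, this is at most $\Pr_{\pv a}[\Sigma_n>n\ell]$ for all $\ell\geq\ell_0$. For $\ell\leq\ell_1-\delta$, the first bound in \eqref{eq:markov} tends to zero, while the source probability tends to one. Cover the remaining values of $\ell$ by consecutive intervals $[y,y+\delta/2]$, starting at $\ell_1-\delta$. For all but finitely many of them $\mathcal I(y+2\delta)=\infty$, and there is nothing to prove. On each of the others, Cram\'er's theorem bounds the source probability below by $e^{-n\mathcal I(y+\delta)-o(n)}$, and $\mathcal I(y+\delta)<\mathcal I(y+2\delta)$. This proves the claim.

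Thus $\max\{\Sigma_n,n\ell_0\}$ stochastically dominates $\log\lambda_j$. Given the samples, draw $j$ from a monotone coupling of these two variables, and report it if $\Sigma_n\geq\log\lambda_j$. Under $\pv a$, a failure requires $\Sigma_n<n\ell_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The Umegaki and Belavkin--Staszewski relative entropies are the two ends of one cost curve, parametrized by the accuracy of the preparation. The origin of the gap is visible in \eqref{eq:intro}. A preparation error is weighted by $\Tr[\rho XX^\dagger]$, whereas a rare and expensive label is weighted by $\Tr[\rho X^\dagger X]$. For diagonal matrices the two coincide, so a classical error can always be repaired by a rare label at no cost in rate. For noncommuting states this exchange fails, and by Theorem~\ref{thm:sqrt} the failure is felt at every positive error exponent.

Several cases remain open. We have no closed expression for $C(r)$ below the plateau, and we have not determined the R\'enyi costs for orders below one or strictly between one and two. The latter range is what prevents us from removing condition~\eqref{eq:lighttail}: Theorem~\ref{thm:main} optimizes the likelihood ratio at any one threshold, but a general source of fixed size constrains all thresholds at once. Quantum sources, and exact error exponents in trace distance, also lie outside our results.

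\begin{thebibliography}{99}
\small

\bibitem{araki1990} H.~Araki, On an inequality of Lieb and Thirring, \emph{Lett. Math. Phys.} \textbf{19}, 167--170 (1990).

\bibitem{audenaert2015} K.~M.~R. Audenaert and N.~Datta, $\alpha$-$z$-R\'enyi relative entropies, \emph{J. Math. Phys.} \textbf{56}, 022202 (2015).

\bibitem{bu1992} S.~Bu and W.~Schachermayer, Approximation of Jensen measures by image measures under holomorphic functions and applications, \emph{Trans. Amer. Math. Soc.} \textbf{331}, 585--608 (1992).

\bibitem{buscemi2026} F.~Buscemi, Quantum $f$-divergences from retrodictive tests: a unifying classical variational principle, arXiv:2610.29696 (2026).

\bibitem{capel2026} \'A.~Capel and P.~Costa Rico, Geodesic quantum $f$-divergences, arXiv:2608.15833 (2026).

\bibitem{christandl2009} M.~Christandl, R.~K\"onig, and R.~Renner, Postselection technique for quantum channels with applications to quantum cryptography, \emph{Phys. Rev. Lett.} \textbf{102}, 020504 (2009).

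\bibitem{coifman1982} R.~R. Coifman, M.~Cwikel, R.~Rochberg, Y.~Sagher, and G.~Weiss, A theory of complex interpolation for families of Banach spaces, \emph{Adv. Math.} \textbf{43}, 203--229 (1982).

\bibitem{finski2022} S.~Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039 (2022).

\bibitem{harrow2005} A.~W. Harrow, \emph{Applications of coherent classical communication and the Schur transform to quantum information theory}, Ph.D. thesis, MIT (2005), arXiv:quant-ph/0512255.

\bibitem{hormander1990} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland (1990).

\bibitem{kiselman1978} C.~O. Kiselman, The partial Legendre transformation for plurisubharmonic functions, \emph{Invent. Math.} \textbf{49}, 137--148 (1978).

\bibitem{li2023} K.~Li, Y.~Yao, and M.~Hayashi, Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification, \emph{IEEE Trans. Inf. Theory} \textbf{69}, 1680--1694 (2023).

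\bibitem{lipka2024} P.~Lipka-Bartosik, C.~T. Chubb, J.~M. Renes, M.~Tomamichel, and K.~Korzekwa, Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics, \emph{PRX Quantum} \textbf{5}, 020335 (2024), arXiv:2303.05524.

\bibitem{matsumoto2010} K.~Matsumoto, Reverse test and characterization of quantum relative entropy, arXiv:1010.1030 (2010).

\bibitem{matsumoto2018} K.~Matsumoto, A new quantum version of $f$-divergence, in \emph{Reality and Measurement in Algebraic Quantum Theory}, Springer (2018), arXiv:1311.4722.

\bibitem{mu2021} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, \emph{Econometrica} \textbf{89}, 475--506 (2021).

\bibitem{poletsky1991} E.~A. Poletsky, Plurisubharmonic functions as solutions of variational problems, \emph{Proc. Sympos. Pure Math.} \textbf{52}, Part 1, 163--171 (1991).

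\bibitem{regula2026} B.~Regula, L.~Lami, M.~Berta, and M.~Tomamichel, Quantum information processing under maximal distance measures, arXiv:2610.06842 (2026).

\bibitem{rubboli2026} R.~Rubboli, Maximal R\'enyi relative entropy for $\alpha>2$, arXiv:2608.01124 (2026).

\bibitem{zhang2020} H.~Zhang, From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture, \emph{Adv. Math.} \textbf{365}, 107053 (2020).

\end{thebibliography}

\end{document}
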